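\documentclass[10pt,conference]{IEEEtran}
\usepackage{times,amsmath,amssymb}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Larg}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LR}{\mathcal{LR}(Q_{k_1},P_{k_2})}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{A One-Identity Proof of Recovery for\\ Fast Robust PCA on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast Robust PCA on Graphs cleans a data matrix by penalizing its variation along a graph of samples and a graph of features. The recovery theorem of Shahid, Perraudin, Kalofolias, Puy and Vandergheynst bounds the high frequency energy of the output in terms of the noise and two eigenvalue ratios. Their proof uses block decompositions, a factorization of the clean matrix and four trace estimates. We replace these steps by one identity, which writes the slack in the bound as an optimality gap plus a sum of squares. The statement printed in their paper has different coefficients from the inequality that is proved and used there. We treat this version as well: it holds for all even convex losses exactly when the first discarded eigenvalue of each graph is at least $1/2$.
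\end{abstract}

\section{Introduction}

Large collections of images or video frames are often close to low-rank, yet contain gross errors. Robust PCA \cite{candes} separates the two parts with a nuclear norm penalty, at the price of repeated singular value decompositions. Shahid et al.\ \cite{frpcag} proposed a cheaper model, Fast Robust PCA on Graphs (FRPCAG), whose only regularizers are two graph Laplacian energies.

Why should two quadratic penalties produce a nearly low-rank matrix? In the eigenbases of the two graphs, they assign one weight to each entry of the matrix. The weights are small in a corner block, which contains the clean data, and large elsewhere. A recovery guarantee can be read off from these weights.

\subsection{Focus of this work}
We give a simpler proof of the recovery theorem of \cite[Sec.~IV-D]{frpcag}. That theorem appears in two forms in the arXiv text. The form with coefficient $\gamma$ on the high frequency terms is the one established by its proof and used in the remarks after it. This is our Theorem~\ref{thm:main}. The displayed statement has $\gamma_1,\gamma_2$ in place of $\gamma$, apparently by a misprint. That form is false in general, and we prove it for every pair of graphs for which it is true.

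\subsection{FRPCAG and Related Work}
The analysis of \cite{frpcag} is revisited in the report \cite{lrmg}, and its bound, with coefficient $\gamma$, is an input to Compressive PCA \cite{cpca}. Puy et al.\ \cite{puy} study a related decoder on a single graph. We know of no proof of the bound simpler than the one in \cite{frpcag}, so we compare with that proof.

The tools used below are standard. Our coordinates are the two-dimensional graph Fourier transform, in which Kurokawa, Oki and Nagao \cite{mgft} write both Laplacian energies in diagonal form. The view of the regularizer as a weighted spectral penalty already appears in \cite[Sec.~V-B]{frpcag} and \cite{lrmg}. The use of first-order optimality to improve constants, in Section~\ref{sec:working}, is borrowed from work on sharp oracle inequalities, for example \cite{klt,hr}.

\subsection{Our Contributions}
\begin{enumerate}
\item We prove the recovery bound, with the same constants and for any proper loss, by one sum of squares identity (Theorem~\ref{thm:main}).
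\item For convex losses, the same coordinates give the best possible constants (Theorem~\ref{thm:sharp}).
\item We determine when the printed form of the bound is valid (Corollary~\ref{cor:printed}).
\end{enumerate}
The first item does not depend on the other two.

\subsection{Connections and differences with the original proof}
The proof in \cite{frpcag} is already elementary. Ours rests on the same two facts, namely that the solution is a minimizer and that the eigenvalues are sorted. The saving lies in the steps between these facts and the conclusion.
\begin{itemize}
\item The original splits each Laplacian into two blocks, decomposes the solution once for each graph, and invokes a factorization $X^*=P_{k_2}CQ_{k_1}^\top$. We make one orthogonal change of coordinates.
\item The original combines four trace inequalities, two proved and two left to analogy. We use no trace inequality and treat both graphs together. Only the signs of scalar coefficients have to be checked.
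\item The identity discards nothing, so it also describes the cases of equality.
\end{itemize}

\section{The FRPCAG Model}\label{sec:model}
Let $X\in\R^{p\times n}$ be the data. Write the Laplacians of the sample graph $G_1$ and the feature graph $G_2$ as
\[
\Larg_1=Q\Lambda Q^\top,\qquad \Larg_2=P\Omega P^\top .
\]
Here $Q$ and $P$ are orthogonal, with columns $\mathbf q_j$ and $\mathbf p_i$, and the eigenvalues are numbered from one:
\[
0=\lambda_1\le\dots\le\lambda_n,\qquad 0=\omega_1\le\dots\le\omega_p .
\]
Fix $1\le k_1<n$ and $1\le k_2<p$ with $\lambda_{k_1+1},\omega_{k_2+1}>0$. The matrix $Q_{k_1}$ holds the first $k_1$ columns of $Q$ and $\bar Q_{k_1}$ holds the rest. The matrices $P_{k_2}$ and $\bar P_{k_2}$ are defined likewise. For $\gamma>0$, put
\[
\gamma_1=\frac{\gamma}{\lambda_{k_1+1}},\quad
\gamma_2=\frac{\gamma}{\omega_{k_2+1}},\quad
\rho=\frac{\lambda_{k_1}}{\lambda_{k_1+1}}+\frac{\omega_{k_2}}{\omega_{k_2+1}} .
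\]

A \textit{loss} is a function $\phi:\R^{p\times n}\to[0,\infty]$ that is not identically infinite. The model is
\begin{equation}\label{eq:model}
\min_U\; F(U),\qquad F(U)=\phi(U-X)+g(U),
\end{equation}
where
\[
g(U)=\gamma_1\tr(U\Larg_1U^\top)+\gamma_2\tr(U^\top\Larg_2U).
\]
Note that $F$ is finite at every solution.

\section{Recovery of Low-rank Matrices on Graphs}

\subsection{Low-rank matrix on graphs}
\begin{defn}[from \cite{frpcag}]\label{def:lr}
The set $\LR$ consists of the $p\times n$ matrices with all rows in $\mathrm{span}(Q_{k_1})$ and all columns in $\mathrm{span}(P_{k_2})$.
\end{defn}

If $X=X^*+E$, the loss at the clean matrix $X^*$ is $\phi(-E)$. It is written $\phi(E)$ in \cite{frpcag}. The two agree for every even loss, including all the norms and powers of norms listed there. For other losses the minus sign is necessary (Section~\ref{sec:examples}).

\subsection{Theoretical Analysis}

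\begin{thm}\label{thm:main}
Let $X=X^*+E$ with $X^*\in\LR$. For any loss $\phi$, every solution $U^*$ of \eqref{eq:model} satisfies
\begin{multline}\label{eq:main}
\phi(U^*-X)+\gamma\|U^*\bar Q_{k_1}\|_F^2+\gamma\|\bar P_{k_2}^\top U^*\|_F^2\\
\le\phi(-E)+\gamma\rho\|X^*\|_F^2 .
\end{multline}
\end{thm}

\begin{IEEEproof}
Let $u=P^\top U^*Q$, $x=P^\top X^*Q$ and
\[
w_{ij}=\frac{\lambda_j}{\lambda_{k_1+1}}+\frac{\omega_i}{\omega_{k_2+1}},\qquad
m_{ij}=\mathbf 1_{j>k_1}+\mathbf 1_{i>k_2}.
\]
In these orthonormal coordinates both Laplacians are diagonal, so $g(U^*)=\gamma\sum w_{ij}u_{ij}^2$ and $g(X^*)=\gamma\sum w_{ij}x_{ij}^2$. The two squared norms on the left of \eqref{eq:main} add up to $\sum m_{ij}u_{ij}^2$. Hence the right side of \eqref{eq:main} minus the left side equals
\begin{multline}\label{eq:identity}
F(X^*)-F(U^*)\\
+\gamma\sum_{i,j}\Big[(w_{ij}-m_{ij})\,u_{ij}^2+(\rho-w_{ij})\,x_{ij}^2\Big].
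\end{multline}
This is nonnegative: $F(X^*)\ge F(U^*)$ by minimality, $w_{ij}\ge m_{ij}$ because the eigenvalues are nonnegative and sorted, and $x_{ij}=\mathbf p_i^\top X^*\mathbf q_j$ vanishes by Definition~\ref{def:lr} unless $i\le k_2$ and $j\le k_1$, where $w_{ij}\le\rho$.
\end{IEEEproof}

\subsection{Remarks on the theoretical analysis}
Dropping the loss on the left of \eqref{eq:main} gives the estimate used in \cite[Sec.~IV-E]{frpcag} and \cite{cpca}:
\[
\|U^*\bar Q_{k_1}\|_F^2+\|\bar P_{k_2}^\top U^*\|_F^2
\le\frac{\phi(-E)}{\gamma}+\rho\|X^*\|_F^2 .
\]
By \eqref{eq:identity}, equality holds in \eqref{eq:main} exactly when $X^*$ is also a solution, $u$ is supported where $w_{ij}=m_{ij}$, and $x$ is supported where $w_{ij}=\rho$. The identity itself does not use minimality. Thus an iterate whose objective is within $\varepsilon$ of the optimum satisfies \eqref{eq:main} with $\varepsilon$ added on the right.

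\section{Working of the Bound for Convex Losses}\label{sec:working}
We now turn to the form displayed in the statement of \cite{frpcag}, where the loss is assumed convex:
\begin{multline}\label{eq:printed}
\phi(U^*-X)+\gamma_1\|U^*\bar Q_{k_1}\|_F^2+\gamma_2\|\bar P_{k_2}^\top U^*\|_F^2\\
\le\phi(E)+\gamma\rho\|X^*\|_F^2 .
\end{multline}
For even losses, \eqref{eq:main} implies \eqref{eq:printed} if $\lambda_{k_1+1},\omega_{k_2+1}\ge1$. Convexity lowers this threshold to its exact value. We keep the notation $u,x,w,m$.

\subsection{Convexity improves both constants}

\begin{thm}\label{thm:sharp}
If the loss in Theorem~\ref{thm:main} is convex, then
\begin{multline}\label{eq:sharp}
\phi(U^*-X)+2\gamma\|U^*\bar Q_{k_1}\|_F^2+2\gamma\|\bar P_{k_2}^\top U^*\|_F^2\\
\le\phi(-E)+\tfrac12\gamma\rho\|X^*\|_F^2 .
\end{multline}
\end{thm}

\begin{IEEEproof}
We may assume that $\delta=\phi(-E)-\phi(U^*-X)$ is finite. For $0<t\le1$ let $U_t=U^*+t(X^*-U^*)$. Minimality and convexity give
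\[
0\le F(U_t)-F(U^*)\le t\delta+g(U_t)-g(U^*).
\]
Divide by $t$ and let $t\to0$. Using the same comparisons of weights as before, we get
\begin{align*}
\delta&\ge2\gamma\sum w_{ij}u_{ij}(u_{ij}-x_{ij})\\
&=2\gamma\sum w_{ij}\big(u_{ij}-\tfrac12x_{ij}\big)^2-\tfrac12\gamma\sum w_{ij}x_{ij}^2\\
&\ge2\gamma\sum m_{ij}\big(u_{ij}-\tfrac12x_{ij}\big)^2-\tfrac12\gamma\rho\sum x_{ij}^2 .
\end{align*}
Since $m_{ij}x_{ij}=0$ for all $i,j$, this is \eqref{eq:sharp}.
\end{IEEEproof}

\subsection{Extremal examples}\label{sec:examples}
Let $\phi=\|\cdot\|_F$ and $M=\mathbf p_i\mathbf q_j^\top$, where $w_{ij}>0$. If $X=sM$ with $s\ge1/(2\gamma w_{ij})$, then $U^*=M/(2\gamma w_{ij})$ solves \eqref{eq:model}. Indeed $\nabla g(U^*)=M$, and $-M$ is a subgradient of $\phi$ at every nonpositive multiple of $M$, in particular at $U^*-X$.

\textbf{Example A (the factor $2$).} Take $(i,j)=(1,k_1+1)$, so that $w_{ij}=1$. With $X^*=0$ and $E=M/(2\gamma)$, the matrix $U^*=E$ is a solution, and
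\begin{equation}\label{eq:exA}
\|U^*\bar Q_{k_1}\|_F^2=\frac1{4\gamma^2},\quad
\bar P_{k_2}^\top U^*=0,\quad
\phi(E)=\frac1{2\gamma}.
\end{equation}
Both sides of \eqref{eq:sharp} equal $1/(2\gamma)$. The choice $(i,j)=(k_2+1,1)$ does the same for the feature graph, so neither factor $2$ can be increased.

\textbf{Example B (the factor $1/2$).} If $\rho>0$, take $(i,j)=(k_2,k_1)$, so that $w_{ij}=\rho$. With $E=0$ and $X^*=M/(\gamma\rho)$, the matrix $U^*=X^*/2$ is a solution. Both sides of \eqref{eq:sharp} equal $1/(2\gamma\rho)$, so the factor $1/2$ cannot be decreased.

\textbf{Example C (the sign of $E$).} Keep the data of Example~A and use the convex loss $\phi(Z)=\|Z\|_F-\theta\tr(M^\top Z)$, with $0<\theta<1$. As $\|(\theta-1)M\|_F\le1$, the matrix $-M$ is still a subgradient at $0$, so $U^*=E$ is still a solution. Now $\phi(E)=(1-\theta)/(2\gamma)$ tends to $0$ as $\theta\to1$, while the left sides of \eqref{eq:main} and \eqref{eq:printed} are positive and independent of $\theta$. For losses that are not even, $\phi(-E)$ therefore cannot be replaced by $\phi(E)$ on any pair of graphs.

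\subsection{Exact range of the printed bound}

\begin{cor}\label{cor:printed}
Fix the graphs, $k_1$, $k_2$ and $\gamma$. Inequality \eqref{eq:printed} holds for all even convex losses, all $X^*\in\LR$, all $E$ and all solutions $U^*$ if and only if
\[
\min\{\lambda_{k_1+1},\omega_{k_2+1}\}\ge\tfrac12 .
\]
\end{cor}

\begin{IEEEproof}
The condition says that $\gamma_1,\gamma_2\le2\gamma$, and then \eqref{eq:sharp} implies \eqref{eq:printed}. Conversely, substituting \eqref{eq:exA} into \eqref{eq:printed} gives $1/(4\gamma\lambda_{k_1+1})\le1/(2\gamma)$, that is, $\lambda_{k_1+1}\ge1/2$. The second choice in Example~A gives $\omega_{k_2+1}\ge1/2$.
\end{IEEEproof}

The failure also occurs for the $\ell_1$ loss and the normalized Laplacians used in the experiments of \cite{frpcag}. Let $G_1$ be the $4$-cycle with weight $7/8$ on the edges $\{1,2\},\{3,4\}$ and weight $1/8$ on $\{2,3\},\{4,1\}$. Its eigenvalues are $0,\frac14,\frac74,2$, and $(1,1,-1,-1)$ is an eigenvector for $\frac14$. Let $G_2$ be a single edge, $k_1=k_2=1$ and $\gamma=\frac12$, so that $\gamma_1=2$. Take $X^*=0$ and
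\[
E=\begin{pmatrix}1&1&-1&-1\\1&1&-1&-1\end{pmatrix}.
\]
Then $\nabla g(E)=E$ has entries in $[-1,1]$, so $U^*=E$ solves \eqref{eq:model} for $\phi=\|\cdot\|_1$. The left side of \eqref{eq:printed} is $16$ and the right side is $8$.

\section{Conclusion}
In the joint eigenbasis of the two graphs, the recovery guarantee of FRPCAG reduces to the identity \eqref{eq:identity} and the signs of its coefficients. For convex losses, one differentiation and one completed square give the optimal constants, and with them the exact range in which the printed form of the guarantee holds. The estimate on which \cite{frpcag} and \cite{cpca} rely is unaffected by the misprint.

\end{document}
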